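\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\RR{\mathbb R}
\def\esp{\mathbf E}
\def\prob{\mathbf P}
\def\bfQ{\mathbf Q}
\def\bfI{\mathbf I}
\def\bfY{\mathbf Y}
\def\bfT{\mathbf\Theta}
\def\bY{\boldsymbol Y}
\def\bL{\boldsymbol L}
\def\bt{\boldsymbol\theta}
\def\bxi{\boldsymbol\xi}
\def\bu{\boldsymbol u}
\def\bv{\boldsymbol v}
\def\calM{\mathcal M}
\def\calU{\mathcal U}
\def\hS{\widehat S}
\def\hL{\widehat{\boldsymbol L}}
\def\GSS{\widehat{\boldsymbol L}{}^{\rm GSS}}

\title{A short proof of the risk bound for greedy subset selection
and the minimax rate for a multidimensional linear functional}
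\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of the sum of $n$ Gaussian mean vectors in $\RR^p$, at
most $s$ of which are nonzero. The main theorem of Collier and Dalalyan states
that greedy subset selection achieves a squared error of order $sp+s^2\log n$
without knowing $s$. We give a shorter, self-contained proof for the same
estimator, with the same tuning, confidence level and constant. Its deterministic
part consists of one triangle inequality and one identity. We also replace their
Lepski-type adaptation step by a projection onto a ball. Finally, a separate
elementary argument shows that the minimax rate is $sp+s^2\log(1+np/s^2)$. This
recovers their upper and lower bounds on that rate and closes the gap between them.
\end{abstract}

\section{Introduction}

A sum of sparse signals can be estimated much more accurately than by adding up
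all the noisy observations. When the signals are vectors, several of them may be
invisible one at a time and still have a sum that stands out from the noise. A
good estimator has to detect such groups. The aim of this paper is to show that
the analysis of such an estimator takes only a few lines.

The scalar problem was studied by \citet{CL04}. Its minimax rate,
$s^2\log(1+n/s^2)$, was found by \citet{CCT17}, and adaptation to $s$ was treated
by \citet{CCTV18}. For the vector problem, \citet{CD} introduced the greedy subset
selection (GSS) estimator. Their Theorem~1, which we call the main theorem, bounds
its squared error by $60\sigma^2s(p+\lambda s)$, where $\lambda$ is logarithmic
in $n$. Together with an adaptation step and a lower bound, it places the minimax
rate between $sp+(s^2\wedge n)$ and $sp+(s^2\wedge np)$, up to a logarithmic
factor. We know of no other proof of this theorem.

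We first reprove the main theorem at full strength. Three ingredients come from
the original proof: the event on which the noise is controlled, the idea that
minimality limits the size of the selected sets, and the use of the stopping rule.
What we remove is its most delicate claim, that at least half of each selected set
lies in the true support. An exact two-term expression for the error makes a
proportion of one third sufficient for the same constant $60$, and one third
follows directly from the triangle inequality.

We then turn to the resulting bounds on the minimax rate, and obtain them in a
sharp form by a different route. This part is not needed for the main theorem.
Table~\ref{tab} compares the arguments. The results of \citet{CD} on group
thresholding and robust estimation are outside our scope.

\begin{table}[ht]
\centering\small
\begin{tabular}{p{2.6cm}p{6cm}p{5.2cm}}
\toprule
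Step & \citet{CD} & This paper\\
\midrule
Size of a selected set & Contradiction, using an auxiliary subset of half the
size and a weighted Young inequality; written for even sizes & One triangle
inequality, for all sizes\\[3pt]
Error of GSS & Three terms, by repeated triangle inequalities & An identity with
two terms\\
\midrule
Truncation at $np$ & Lepski's method, with an estimator of $s$ and two cases &
Projection onto a ball\\[3pt]
Lower bound & Deduced from the scalar theorem; leaves a gap & Direct; sharp up
to a constant\\
\bottomrule
\end{tabular}
\caption{Comparison of the arguments. The first two rows concern the main theorem.}
\label{tab}
\end{table}

\subsection{Organization}
Section~\ref{sec:results} states and discusses the results, and
Section~\ref{sec:conclusion} lists some remaining questions. The proofs are in
Section~\ref{sec:proofs}; the whole proof of the main theorem is
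Section~\ref{sec:proofGSS}. Section~\ref{sec:lemmas} contains two lemmas that are
used only for Theorem~\ref{thm:rate}.

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$, $|J|$ for the cardinality of a set $J$,
$\|\cdot\|$ for the Euclidean norm and $a\wedge b$ for $\min(a,b)$. For vectors
$\bv_1,\dots,\bv_n$ and $J\subseteq[n]$, we put $\bv(J)=\sum_{i\in J}\bv_i$, with
$\bv(\varnothing)=\mathbf 0$.

\section{Estimation of a linear functional}\label{sec:results}

We observe the columns of a $p\times n$ matrix $\bfY$,
\[
\bY_i=\bt_i+\sigma\bxi_i,\qquad
\bxi_i\overset{\rm iid}{\sim}\mathcal N(\mathbf 0,\bfI_p),\qquad i\in[n],
\]
where $\sigma>0$ is known. The target is $\bL(\bfT)=\sum_{i=1}^n\bt_i$, where
$\bfT=[\bt_1,\dots,\bt_n]$. The support of $\bfT$ is
$S=\{i:\bt_i\ne\mathbf 0\}$, and $\calM(p,n,s)$ is the set of matrices with
$|S|\le s$.

\subsection{Greedy subset selection}

For a tuning parameter $\lambda>0$, let $\phi(k)=k(p+\lambda k)$. Call a set
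$J\subseteq[n]$ \emph{heavy} if it is nonempty\footnote{Nonemptiness is implicit
in Algorithm~1 of \citet{CD}, which would otherwise stop at its first step.} and
\[
\|\bY(J)\|^2\ge 12\sigma^2\phi(|J|).
\]
The algorithm of Collier and Dalalyan is the following.
\begin{enumerate}
\item Start from $\hS=\varnothing$.
\item While $[n]\setminus\hS$ has a heavy subset, choose one of smallest
cardinality and add its elements to $\hS$. Ties are broken by any fixed rule.
\item Return $\GSS=\bY(\hS)$.
\end{enumerate}
The sets chosen in the second step are called \emph{blocks}. They form a
partition of $\hS$.

\begin{theorem}[Collier and Dalalyan]\label{thm:GSS}
Let $\delta\in(0,1)$ and $\lambda=\frac32\log(2n/\delta)$. For every
$\bfT\in\calM(p,n,s)$,
\[
\prob_\bfT\Big(\|\GSS-\bL(\bfT)\|^2\le 60\sigma^2s(p+\lambda s)\Big)\ge1-\delta .
\]
\end{theorem}

The idea of the proof is that the sum over a block is much larger than any sum of
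that many noise vectors. It therefore stays large when the indices outside $S$
are deleted. If fewer than a third of the indices survived, they would form a
smaller heavy set, which the algorithm would have preferred. Hence
$|\hS\cup S|\le3s$. The error is the noise on $\hS\cup S$ minus the sum of the
observations in $S\setminus\hS$, and the latter is small because the algorithm
has stopped.

For large $s$, the plain sum $\bY([n])$ has a better guarantee than $\GSS$. A
projection gives the better of the two without knowledge of $s$.

\begin{proposition}\label{prop:proj}
Let $\delta\in(0,1)$, $\lambda=\frac32\log(4n/\delta)$ and
\[
r_1=\sigma\{2np+3n\log(2/\delta)\}^{1/2},\qquad
r_2=\sigma\{60s(p+\lambda s)\}^{1/2}.
\]
Let $\widetilde\bL$ be the Euclidean projection of $\GSS$ onto the closed ball of
center $\bY([n])$ and radius $r_1$. For every $\bfT\in\calM(p,n,s)$, with
probability at least $1-\delta$,
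\[
\|\widetilde\bL-\bL(\bfT)\|\le (2r_1)\wedge r_2 .
\]
\end{proposition}

Proposition~3 of \citet{CD} uses the same two radii and obtains the bound
$3(r_1\wedge r_2)$ for an estimator built by Lepski's method.

\subsection{Lower bounds and minimax rate optimality}

The minimax risk itself can be evaluated without any subset selection.

\begin{theorem}\label{thm:rate}
Let $p\ge1$, $1\le s\le n$ and $\psi=sp+s^2\log(1+np/s^2)$. Then
\[
\frac{\sigma^2\psi}{102}\le
\inf_{\hL}\sup_{\bfT\in\calM(p,n,s)}\esp_\bfT\|\hL-\bL(\bfT)\|^2
\le 500\,\sigma^2\psi .
\]
\end{theorem}

Since $(x\wedge1)\log 2\le\log(1+x)\le x$ and $1+np/s^2\le(n/s)(1+p/s)$, we have
\[
sp+(s^2\wedge np)\log2\ \le\ \psi\ \le\ 2sp+\big(\{s^2\log(n/s)\}\wedge np\big).
\]
Thus the upper end of the range given by \citet{CD} is the correct one, up to a
logarithmic factor. This answers the first question in their conclusion. The
lower bound contains their Theorem~5, in which the logarithm is $\log(1+n/s^2)$.
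To the best of our knowledge, the sharp dependence on $p$ is new.

The tools behind Theorem~\ref{thm:rate} are known. For the upper bound, we
threshold one-dimensional projections of the data, in the spirit of
\citet{CCT17}, and combine the results over a net of directions. This reduction
is standard in robust statistics; see \citet{PBR19} and, for a closely related
model, \citet{DIKP25}. For the lower bound, we use the random support and the
second moment calculation of \citet[Lemma~1]{CCT17}, which go back to
\citet{Baraud} and \citet{CL04}. We add a random direction common to all the
signals and apply a volume argument of the kind developed by \citet{DW13} and
\citet{CGZ16}. The unknown direction allows the second moment to be as large as
$e^p$, which accounts for the factor $p$ inside the logarithm.

\section{Conclusion and perspectives}\label{sec:conclusion}

The guarantee for greedy subset selection follows from a union bound, a triangle
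inequality and an identity. By Theorem~\ref{thm:rate}, the rate
$sp+(s^2\wedge np)$ is minimax in all regimes, up to a logarithmic factor. Two
questions are not addressed here. The estimator used for Theorem~\ref{thm:rate}
depends on $s$, and we have not determined the exact cost of adaptation.
Moreover, all our estimators search through exponentially many subsets or
directions, and we do not know whether the rate $\psi$ can be attained in
polynomial time.

\section{Proofs of the main results}\label{sec:proofs}

By rescaling, we take $\sigma=1$ throughout.

\subsection{Proof of Theorem~\ref{thm:GSS}}\label{sec:proofGSS}

The function $\phi$ is strictly increasing, and
$3\phi(k)\le\phi(3k)\le9\phi(k)$. Let $\Omega$ be the event that
$\|\bxi(J)\|^2\le2\phi(|J|)$ for all $J\subseteq[n]$. If $|J|=k\ge1$, then
$\eta=\|\bxi(J)\|^2/k$ has the $\chi^2_p$ distribution, so that
$\esp e^{\eta/3}=3^{p/2}\le e^{2p/3}$. By the union bound and Markov's inequality,
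\begin{equation}\label{eq:noise}
\prob(\Omega^c)\le\sum_{k=1}^n n^k\,\prob(\eta>2p+2\lambda k)
\le\sum_{k=1}^n n^ke^{-2\lambda k/3}=\sum_{k=1}^n(\delta/2)^k\le\delta .
\end{equation}

On $\Omega$, every block $J$ satisfies $|J|\le3|J\cap S|$. This is clear if
$J\subseteq S$. Otherwise $J\cap S$ is a proper subset of $J$, so it is not
heavy, by the minimality of $J$. As $\bY(J)=\bY(J\cap S)+\bxi(J\setminus S)$,
\begin{equation}\label{eq:block}
\sqrt{12\phi(|J|)}\le\|\bY(J)\|\le\sqrt{12\phi(|J\cap S|)}+\sqrt{2\phi(|J|)} .
\end{equation}
Since $\sqrt{12}-\sqrt2>2$, this gives
$\phi(|J|)\le3\phi(|J\cap S|)\le\phi(3|J\cap S|)$, as required. Summing over the
blocks, we get $|\hS\cup S|\le3|\hS\cap S|+|S\setminus\hS|\le3s$.

The vector $\bY(\hS\cup S)$ equals both $\GSS+\bY(S\setminus\hS)$ and
$\bL(\bfT)+\bxi(\hS\cup S)$. Therefore
\begin{equation}\label{eq:identity}
\GSS-\bL(\bfT)=\bxi(\hS\cup S)-\bY(S\setminus\hS).
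\end{equation}
The set $S\setminus\hS$ is not heavy, because the algorithm has stopped. On
$\Omega$, the squared norm of \eqref{eq:identity} is thus at most
$2\{2\phi(3s)+12\phi(s)\}\le60\phi(s)$. \qed

\begin{remark}
If one is willing to change the estimator, step \eqref{eq:block} can be dropped
too. Let $\widetilde S$ be a smallest set such that $\|\bY(J)\|^2\le2\phi(|J|)$
for all $J\subseteq[n]\setminus\widetilde S$. On $\Omega$ the set $S$ has this
property, so $|\widetilde S|\le s$. Identity \eqref{eq:identity}, written for
$\widetilde S$, gives
\[
\|\bY(\widetilde S)-\bL(\bfT)\|^2
\le\big(\sqrt{2\phi(2s)}+\sqrt{2\phi(s)}\big)^2\le18\phi(s).
\]
This is an adaptation of the resilience argument of \citet{SCV18}.
\end{remark}

\subsection{Proof of Proposition~\ref{prop:proj}}

The Markov bound used in \eqref{eq:noise} gives
$\prob(\eta>2p+3\log(2/\delta))\le\delta/2$. Hence the ball contains $\bL(\bfT)$
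with probability at least $1-\delta/2$. By Theorem~\ref{thm:GSS} at level
$\delta/2$, we also have $\|\GSS-\bL(\bfT)\|\le r_2$ with probability at least
$1-\delta/2$. Suppose that both events occur. The projection is $1$-Lipschitz and
fixes $\bL(\bfT)$, so $\|\widetilde\bL-\bL(\bfT)\|\le r_2$. Both points lie in the
ball, so their distance is also at most $2r_1$. \qed

\subsection{Proof of Theorem~\ref{thm:rate}}

Let $a=\{\log(1+np/s^2)\}^{1/2}$, so that $\psi=sp+s^2a^2$.

\paragraph{Upper bound.}
Set $\tau=(p/s+2a^2)^{1/2}$ and $h(x)=\operatorname{sgn}(x)\max(|x|-\tau,0)$. Let
$\calU$ be the set of unit vectors given by Lemma~\ref{lem:net}. Define $\hL$ as
the minimizer of smallest norm of the convex and coercive function
\[
F(\bv)=\max_{\bu\in\calU}\Big|\bu^\top\bv-\sum_{i=1}^nh(\bu^\top\bY_i)\Big| .
\]
By Lemma~\ref{lem:net},
$\|\hL-\bL(\bfT)\|\le2\{F(\hL)+F(\bL(\bfT))\}\le4F(\bL(\bfT))$. Applying
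$|h(x)-x|\le\tau$ to the terms with $i\in S$, we obtain
\begin{equation}\label{eq:net}
\|\hL-\bL(\bfT)\|\le4s\tau+4\max_{\bu\in\calU}|Z_{\bu}|,\qquad
Z_{\bu}=\sum_{i\in S}\bu^\top\bxi_i+\sum_{i\notin S}h(\bu^\top\bxi_i).
\end{equation}

Put $m=s+ne^{-a^2}$ and $t=(p/m)^{1/2}$. Then $t^2\le p/s$, so
$e^{(t^2-\tau^2)/2}\le e^{-a^2}$. By independence and Lemma~\ref{lem:mgf},
\[
\esp e^{\pm tZ_{\bu}}\le e^{st^2/2}\Big(1+\frac{t^2}2e^{-a^2}\Big)^n
\le e^{mt^2/2}=e^{p/2}.
\]
Hence $W=t\max_{\bu}|Z_{\bu}|$ satisfies $\esp e^W\le2\cdot5^pe^{p/2}\le e^{3p}$.
It follows that $\prob(W>3p+x)\le e^{-x}$ for $x\ge0$, and so
$\esp W^2\le9p^2+6p+2\le17p^2$. Using $np=s^2(e^{a^2}-1)$, we get
\[
\esp\max_{\bu\in\calU}Z_{\bu}^2\le17pm=17\{sp+s^2(1-e^{-a^2})\}\le17\psi .
\]
Since $s^2\tau^2\le2\psi$, inequality \eqref{eq:net} and Minkowski's inequality
bound the risk by $16(\sqrt2+\sqrt{17})^2\psi\le500\psi$.

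\paragraph{Lower bound.}
Let $\hL$ be any estimator and let $R$ be its maximal risk over $\calM(p,n,s)$.
We bound $R$ from below by the average risk under two priors.

First, let $\bt_1,\dots,\bt_s$ be independent $\mathcal N(\mathbf 0,\bfI_p)$
vectors and let the other columns be zero. Given the data, these $s$ vectors are
independent with covariance matrix $\bfI_p/2$. The Bayes risk for their sum is
$sp/2$, so $R\ge sp/2$.

Second, draw $\bu$ uniformly from the unit ball of $\RR^p$ and, independently,
draw $S$ uniformly among the subsets of $[n]$ of size $s$. Set $\bt_i=a\bu$ for
$i\in S$ and $\bt_i=\mathbf 0$ otherwise, so that $\bL(\bfT)=sa\bu$. Let $\prob$
be the joint law of $(\bu,\bfY)$. Let $\bfQ$ be the law under which $\bu$ has the
same distribution and $\bfY$ is pure noise, independent of $\bu$. Then
\[
D=\frac{d\prob}{d\bfQ}=\esp_S\exp\big\{a\bu^\top\bY(S)-sa^2\|\bu\|^2/2\big\}.
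\]
Let $S'$ be an independent copy of $S$ and put $x=e^{a^2}-1=np/s^2$. A fixed set
$A$ is contained in $S'$ with probability at most $(s/n)^{|A|}$. Integrating
first over $\bfY$, we find
\[
\esp_{\bfQ}D^2=\esp\,e^{a^2\|\bu\|^2|S\cap S'|}\le\esp(1+x)^{|S\cap S'|}
=\esp\sum_{A\subseteq S\cap S'}x^{|A|}
\le\Big(1+\frac{xs}n\Big)^s\le e^p .
\]
Consider the event $E=\{\|\hL-sa\bu\|\le sa/4\}$. Under $\bfQ$, the vector $\bu$
is independent of $\hL$, and $E$ requires it to fall in a ball of radius $1/4$
determined by $\hL$. Thus $\bfQ(E)\le4^{-p}$. By the Cauchy--Schwarz inequality,
\[
\prob(E)\le\{\bfQ(E)\,\esp_{\bfQ}D^2\}^{1/2}\le(e/4)^{p/2}\le0.84 .
\]
Therefore $R\ge0.16\,(sa/4)^2=s^2a^2/100$. Together, the two bounds give
$\psi\le102R$. \qed

\section{Two technical lemmas}\label{sec:lemmas}

The first lemma is the classical volumetric bound for nets.

\begin{lemma}\label{lem:net}
There is a set $\calU$ of at most $5^p$ unit vectors such that
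$\|\bv\|\le2\max_{\bu\in\calU}|\bu^\top\bv|$ for every $\bv\in\RR^p$.
\end{lemma}

\begin{proof}
Consider unit vectors at mutual distances greater than $1/2$. The balls of radius
$1/4$ around them are disjoint and lie in a ball of radius $5/4$, so there are at
most $5^p$ of them. Let $\calU$ be a maximal such family. For $\bv\ne\mathbf 0$,
some $\bu\in\calU$ is within distance $1/2$ of $\bv/\|\bv\|$, and then
$\bu^\top\bv\ge\|\bv\|/2$.
\end{proof}

\begin{lemma}\label{lem:mgf}
Let $z\sim\mathcal N(0,1)$, $\tau\ge0$ and
$h(x)=\operatorname{sgn}(x)\max(|x|-\tau,0)$. For every $t\in\RR$,
\[
\esp e^{th(z)}\le1+\frac{t^2}2\,e^{(t^2-\tau^2)/2}.
\]
\end{lemma}

\begin{proof}
The standard normal density $g$ satisfies $g(y+\tau)\le e^{-\tau^2/2}g(y)$ for
$y\ge0$. By symmetry,
\[
\esp e^{th(z)}-1=2\int_0^\infty\{\cosh(ty)-1\}\,g(y+\tau)\,dy
\le e^{-\tau^2/2}\big(e^{t^2/2}-1\big).
\]
It remains to apply $e^w-1\le we^w$ with $w=t^2/2$.
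\end{proof}

\end{document}
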